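# The Robust Network Loading Problem with Arbitrary Facility Types: Worst-Case Strength of Cutset and Residual Capacity Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Altın, Yaman and Pınar gave cutset and residual capacity inequalities for Network Loading under hose uncertainty with any number of facility types and any capacities. For integer bandwidths, we determine how much can be gained by improving these families, measured by scaling the capacity variables. Added to the linear constraints, the cutset inequalities come within a factor $4/3$ of the cut polyhedron, and the residual capacity inequalities within a factor $2$ of the edge polyhedron. Both constants are best possible, already for two facility types.

A residual capacity inequality puts the same weight per unit of bandwidth on all the terminals it involves. If all valid inequalities with up to $K$ different weights are admitted, the worst-case factor for an edge is $1+\Theta(1/K)$. The lower bound uses $O(K)$ facility types. With edge-dependent prices and disjoint terminal pairs, it persists on outerplanar networks even when every cut polyhedron is imposed. When all terminal pairs communicate, we prove the weaker lower bound $1+\Omega(1/K^2)$.

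**Keywords:** Network loading problem, hose model, polyhedral analysis, mixed-integer rounding, continuous knapsack set, worst-case analysis.

## 1 Introduction

Two terminals with a bandwidth of 70 units each are joined by one link. A device of capacity 20 costs 1, and a device of capacity 49 costs 2. One device of each kind falls a single unit short, and the cheapest feasible design costs 4. Yet installing $40/39$ of each device, at a cost below $3.08$, satisfies all the cutset and residual capacity inequalities of Altın, Yaman and Pınar [1]. These inequalities can therefore be improved, and this paper asks by how much.

In the *Network Loading Problem (NLP)*, integer numbers of facilities are installed on the edges of a graph so that traffic can be routed at least cost. The authors of [1] treat uncertain traffic in the hose model. After projecting out the flow variables, they show that facets of two small polyhedra, one for an edge and one for a cut, yield facets of the whole problem under mild conditions. Their Branch-and-Cut algorithm uses one family of rounding inequalities for each polyhedron, with no restriction on the facility capacities.

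The cut polyhedron is an integer knapsack cover polyhedron, and the cutset inequalities come from its study by Yaman [11]. The edge polyhedron is the hull of a continuous knapsack set. For one facility type, Magnanti et al. [9] describe it by residual capacity inequalities. Wolsey and Yaman [10] show that, for divisible capacities, the continuous variables in a nontrivial facet share a single nonzero coefficient. Atamtürk and Günlük [2] survey this area.

The work closest to ours is that of Dash, Günlük and Wolsey [5]. They prove that a single coefficient also suffices for two arbitrary capacities, that it may fail for three, and that $2^n-n$ coefficients suffice for $n$ capacities. These results concern exact descriptions and do not bound the loss caused by using few coefficients.

Measuring such a loss by a scaling factor goes back to Goemans [7]. Basu et al. [3] use this measure for split, triangle and quadrilateral cuts. Bodur et al. [4] obtain a factor 2 for Chvátal–Gomory cuts on covering rows, and Faenza et al. [6] study inequalities of bounded pitch for the binary knapsack cover problem.

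Our first contribution is the exact worst case of the two families of [1]. It is $4/3$ for a cut (Theorem 1), where elementary rounding gives only 2. It is $2$ for an edge (Theorem 2).

Our second contribution limits every extension of the residual capacity inequalities that uses at most $K$ different positive weights on the terminals. For $K\ge2$, the worst-case factor left on an edge by all such inequalities together lies between
$$1+\frac1{1800K}\qquad\text{and}\qquad 1+\frac4{K-1}$$
(Theorems 2 and 3). Thus $\Theta(1/\varepsilon)$ weights are necessary and sufficient for accuracy $\varepsilon$ when the number of facility types is unrestricted. We know of no earlier bound of this kind in either direction.

Section 2 fixes the notation. Sections 3 and 4 treat the cut and the edge, respectively. Section 5 carries the lower bound over to networks, and Section 6 lists what remains open.

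## 2 Problem Definition

Let $G=(V,E)$ be an undirected graph, $Q$ a set of pairs of distinct nodes, and $W$ the set of their endpoints, called *terminals*. Terminal $s$ has a positive integer bandwidth $b_s$, and $b(S)=\sum_{s\in S\cap W}b_s$. The hose model allows every demand vector $d\ge0$ in which the pairs containing $s$ have total demand at most $b_s$, for all $s\in W$. The facility types $l\in L$ have distinct positive integer capacities $C^l$ and prices $p_e^l\ge0$. We write $Cy$ for $\sum_lC^ly^l$, and similarly for other inner products.

The formulation of [1, Proposition 4.1 and (22)] minimizes $\sum_ep_ey_e$ over integer $y$ and real $\lambda$ subject to
$$\sum_{s\in W}b_s\lambda_s^e\le Cy_e\qquad\forall e\in E,\tag{1}$$
$$\sum_{e\in\delta(S)}(\lambda_s^e+\lambda_t^e)\ge1\qquad\forall (s,t)\in Q,\ S\subset V:\ s\in S,\ t\notin S,\tag{2}$$
$$0\le\lambda\le1,\quad y\ge0.\tag{3}$$

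The *edge polyhedron*, denoted $P'_e$ in [1], is
$$P_e=\operatorname{conv}\{(\lambda,y)\in[0,1]^W\times\mathbb Z_+^L:\ b\lambda\le Cy\}.$$

Let $B(S)$ be the largest hose demand across $\delta(S)$. It is an integer, being the value of a transportation problem. It equals $\min\{b(S),b(V\setminus S)\}$ when $Q$ contains all terminal pairs. Constraints (1)–(3) imply
$$\sum_{e\in\delta(S)}Cy_e\ge B(S).\tag{4}$$
The *cut polyhedron* $P(S)$ is the convex hull of the nonnegative integer solutions of (4).

Take a positive integer $B$ and a type $l^*$ with $r=B\bmod C^{l^*}>0$, and put
$$\psi(x)=r\lfloor x/C^{l^*}\rfloor+\min\{x\bmod C^{l^*},\,r\}.$$
This function is nondecreasing, $\psi(x)\le x$, and $\psi(B)=r\lceil B/C^{l^*}\rceil$. The *cutset* and *residual capacity inequalities* [1, Propositions 5.4 and 5.6] are
$$\sum_{e\in\delta(S)}\sum_l\psi(\min\{C^l,B\})\,y_e^l\ge\psi(B),\qquad B=B(S),\tag{5}$$
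$$\sum_l\psi(C^l)\,y_e^l+\sum_{s\in S}b_s(1-\lambda_s^e)\ge\psi(B),\qquad B=b(S),\ S\subseteq W.\tag{6}$$

We shall use two consequences:
$$\sum_{e\in\delta(S)}\sum_l\min\{C^l,B(S)\}\,y^l_e\ge B(S),\tag{7}$$
$$\sum_l\min\{C^l,b(S)\}\,y_e^l\ge\sum_{s\in S}b_s\lambda_s^e.\tag{8}$$
If some capacity exceeds $B$, these are (5) and (6) for the largest type. Otherwise they follow from (4) and (1).

A valid inequality for $P_e$ can be written as
$$\gamma y\ge\sum_s\alpha_sb_s\lambda_s-\beta,\tag{9}$$
where necessarily $\gamma\ge0$. Its *order* is the number of distinct positive values among the weights $\alpha_s$. Inequalities (1), (3) and (6) have order at most one. For $K\ge1$, let $P_e^K$ be the set of points satisfying all valid inequalities of order at most $K$.

We compare the following optimal values:

- $z_0$, the continuous minimum subject to (1)–(6);
- $z_K$, the continuous minimum subject to (2), all sets $P_e^K$ and all polyhedra $P(S)$;
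- $z_\infty$, the same with $P_e$ in place of $P_e^K$;
- $z^*$, the integer optimum.

Then $z_0\le z_1\le z_2\le\dots\le z_\infty\le z^*$.

## 3 Polyhedral Analysis of a Cut

**Theorem 1.** *Let $B(S)>0$. If $y\ge0$ satisfies (4) and all inequalities (5) for $S$, then $\frac43y\in P(S)$. Hence imposing all cut polyhedra raises $z_0$ by a factor of at most $4/3$. The constant is best possible in both statements, even for one edge and two facility types.*

*Proof.* Call each pair $i=(e,l)$ with $e\in\delta(S)$ an *item*, of size $c_i=\min\{C^l/B(S),1\}$. Each of (5) and (7) has the form $\sum_iF(c_i)y_i\ge1$, with $F$ nondecreasing on $[0,1]$ and $F(1)=1$. For (7), $F$ is the identity.

Apart from nonnegativity, $P(S)$ is described by inequalities $py\ge1$ with $p\ge0$. Fix one, so that every multiset of items of total size at least 1 has price at least 1. We construct $\Phi$, equal to $3/4$ times a convex combination of the functions $F$, such that $\Phi(c_i)\le p_i$ for all $i$. This gives $py\ge3/4$, as required.

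*Step 1: two classes of items.* Item $i$ is of *class* 1 if $2/3<c_i<1$, and of *class* 2 if $1/3<c_i<1/2$. For an item of class $j$, put
$$r_i=1-jc_i\in(0,1/3),\qquad u_i=1-jp_i.$$
Since $j+1$ copies have size at least 1, we have $u_i\le1/(j+1)$. Call the item *cheap* if $u_i>1/4$. Let $F_i$ be the function of (5) when $l^*$ is the type of item $i$. The definition of $\psi$ gives
$$F_i(x)=\frac{\min\{x,r_i\}}{(j+1)r_i}\ \text{ on }\Big[0,\frac1{j+1}\Big],\qquad jF_i(x)+F_i(1-jx)=1\ \text{ on }\Big[\frac1{j+1},\frac1j\Big].\tag{10}$$
The identity function satisfies the second equation too.

There are $\theta_1,\theta_2\ge0$ with sum 1 such that $\theta_j\ge2-1/(2u_i)$ for every cheap item $i$ of class $j$. Indeed, each of these lower bounds is at most 1. Moreover, if $i$ and $k$ are cheap items of classes 1 and 2, then $p_i+p_k\ge1$, so $u_i\le(1-u_k)/2$. Their two lower bounds sum to at most
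$$4-\frac1{1-u_k}-\frac1{2u_k}=1-\frac{(1-2u_k)(1-3u_k)}{2u_k(1-u_k)}\le1.$$
For a cheap item of class $j$, put $v_i=(u_i-1/4)/\theta_j$. The choice of $\theta_j$ gives $0<v_i\le u_i/2$.

*Step 2: the function $\Phi$.* On $[0,1/(j+1)]$, let $\Phi_j$ be the upper concave envelope of the points
$$(0,0),\qquad\Big(\frac1{j+1},\frac3{4(j+1)}\Big),\qquad(r_i,v_i)\ \text{ for cheap } i \text{ of class } j.$$
The second point is the highest, so $\Phi_j$ is nondecreasing. By (10), it is a nonnegative combination of the identity and these functions $F_i$. Evaluation at $1/(j+1)$ shows that the multipliers sum to $3/4$. Extend $\Phi_j$ to $[0,1]$ by the same combination, and let $\Phi=\theta_1\Phi_1+\theta_2\Phi_2$.

*Step 3: items of size above $1/3$.* If $c_i=1$, then $p_i\ge1>\Phi(c_i)$. If $1/2\le c_i\le2/3$, every function used is at most $2/3$ at $c_i$, so $\Phi(c_i)\le1/2\le p_i$.

If $i$ is of class $j$, every function used equals $1/j$ at the point $1/j$, and so is at most $1/j$ at $c_i$. Hence $j\Phi_1(c_i)$ and $j\Phi_2(c_i)$ are at most $3/4$, which suffices unless $i$ is cheap. For cheap $i$, (10) gives
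$$j\Phi(c_i)\le\tfrac34-\theta_j\Phi_j(r_i)\le\tfrac34-\theta_jv_i=jp_i.$$

*Step 4: items of size at most $1/3$.* Let such an item have size $c$ and price $\pi$. Then $\pi\ge1/\lceil1/c\rceil\ge3c/4$. Completing $j$ copies of a cheap item $i$ of class $j$ with copies of this item shows that
$$2v_i\le u_i\le\lceil r_i/c\rceil\,\pi.\tag{11}$$
For $j=1,2$, take a maximal linear piece $[r',r'']$ of the envelope $\Phi_j$ that contains $c$. There are three cases.

- *The right end is a point $(r_i,v_i)$.* Let $n=\lceil r''/c\rceil$. By (11), $\Phi_j(r'')\le n\pi/2$ and $\Phi_j(r')\le\pi/2$, the latter also when $r'=0$. Write $c=(1-\tau)r'+\tau r''$. Then $\tau\le c/r''$, so $\tau(n-1)\le1$ and $\Phi_j(c)\le\frac\pi2(1+\tau(n-1))\le\pi$.
- *The piece is the whole interval.* Then $\Phi_j(c)=3c/4\le\pi$.
- *The left end is a point $(r_i,v_i)$ and $r''=1/(j+1)$.* Then $u_i\le\pi$ by (11). If $j=2$, we have $\Phi_2(c)\le1/4<\pi$. If $j=1$, the piece has slope at most $3/4$, so $\Phi_1(c)\le v_i+1/4$. Since $\Phi_2(c)\le1/4$ always holds, we obtain directly $\Phi(c)\le\theta_1v_i+1/4=u_i\le\pi$.

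Thus $\Phi(c)\le\pi$ in every case, and the first statement follows. The second follows because scaling $y$ up preserves (1)–(6).

*Tightness.* Let $m\ge4$. Take one edge joining two terminals of bandwidth $7m$, with capacities $2m$ and $5m-1$ at prices 1 and 2. Every integer design costs at least 4. The two inequalities (5) are
$$my^1+(3m-1)y^2\ge4m,\qquad 2my^1+(2m+1)y^2\ge4m+2.$$
The point $y^1=y^2=4m/(4m-1)$, $\lambda=(1,0)$ satisfies them and (1)–(4).

It also satisfies (6). For the first terminal alone, (6) coincides with (5). For the second alone, it follows from $\psi(B)\le B$. For both together, the only inequality is $2my^1+(4m+2)y^2+7m\ge12m+6$, which holds. The cost of this point tends to 3 as $m\to\infty$. $\square$

## 4 Polyhedral Analysis of an Edge

We drop the index $e$ from the variables. A *profile* is a concave nondecreasing function $h$ on $[0,\infty)$ with finitely many linear pieces. The pair $(\gamma,h)$ is *admissible* if $\gamma y\ge h(Cy)$ for all $y\in\mathbb Z_+^L$. The link with valid inequalities is the standard greedy argument for continuous knapsacks.

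**Proposition 4.1.**

*(a) Let $(\gamma,h)$ be admissible. Number the terminals in any order, and put $w_j=b_1+\dots+b_j$ with $w_0=0$. Then*
$$\gamma y\ge h(0)+\sum_j\big(h(w_j)-h(w_{j-1})\big)\lambda_j\tag{12}$$
*is valid for $P_e$. If $h$ has at most $J$ positive slopes, its order is at most $2J$.*

*(b) Let (9) be valid and of order at most $K$, and put*
$$h(x)=\max\Big\{\sum_s\alpha_sb_s\lambda_s-\beta:\ \lambda\in[0,1]^W,\ b\lambda\le x\Big\}.$$
*Then $h$ is an eventually constant profile with at most $K$ breakpoints, and $(\gamma,h)$ is admissible.*

*Proof.* (a) The weights in (12) are nonincreasing. For fixed $x=b\lambda$, the right-hand side is therefore largest when the terminals are filled in order. It then equals the linear interpolation of $h$ between the points $w_j$, which is at most $h(x)\le h(Cy)$. The weight of terminal $j$ is a slope of $h$ unless $(w_{j-1},w_j)$ contains one of the at most $J$ breakpoints.

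(b) The maximum is attained by filling the terminals of positive weight in order of decreasing weight, which gives the shape of $h$. Admissibility restates the validity of (9). $\square$

### 4.1 Upper Bounds

**Theorem 2.**

*(a) If $(\lambda,y)$ satisfies (1), (3) and all inequalities (6), then $(\lambda,2y)\in P_e$. The constant is best possible, even for two facility types.*

*(b) If $K\ge2$ and $(\lambda,y)\in P_e^K$, then $\big(\lambda,(1+\frac4{K-1})y\big)\in P_e$.*

*Proof.* In both parts, $(\lambda,y)$ satisfies (8). Number the terminals so that $\lambda_1\ge\lambda_2\ge\cdots$. For a profile $h$, put
$$\Lambda(h)=\int_0^1h\big(b(\{s:\lambda_s>\tau\})\big)\,d\tau .$$
This is the Lovász extension [8] of $S\mapsto h(b(S))$, and it equals the right-hand side of (12).

*Step 1: profiles through the origin.* For every eventually constant profile $g$ with $g(0)=0$,
$$\sum_lg(C^l)y^l\ge\Lambda(g).\tag{13}$$
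Such a $g$ is a nonnegative combination of functions $\min\{\cdot,\theta\}$, so it suffices to treat these. At $\theta=w_j$, the claim is (8). As a function of $\theta$, the left-hand side is concave and nondecreasing. The right-hand side is linear between consecutive $w_j$ and constant after the last. This proves (13).

*Step 2: removing the tail.* Take any valid inequality (9), with the profile $h$ of Proposition 4.1(b). Since $\lambda$ is the average of the indicator vectors of its level sets, the right-hand side of (9) is at most $\Lambda(h)$. We shall bound $\Lambda(h)$ by the required multiple of $\gamma y$.

We have $h(0)\le0$, and we may assume that $h$ is positive somewhere. Let $\rho=\max_{x>0}h(x)/x$, attained at $x_0$, and put
$$\sigma=\min\big(\{\rho\}\cup\{\gamma_l/C^l:\ C^l\le x_0\}\big).$$
If $C^l\le x_0$, then $\rho x_0\le\gamma_l\lceil x_0/C^l\rceil\le2x_0\gamma_l/C^l$. Hence $\sigma\le\rho\le2\sigma$.

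The set $I=\{x>0:h(x)\ge\sigma x\}$ is an interval containing $x_0$. Let $X$ be its right end, so that $h(X)=\sigma X$. Then
$$\gamma_l\ge\sigma\min\{C^l,X\}\qquad\forall l\in L.\tag{14}$$
For $C^l\le x_0$ this follows from the definition of $\sigma$, and otherwise from $\gamma_l\ge h(C^l)$.

Let $\sigma'\in[0,\sigma]$ be the right slope of $h$ at $X$, and put
$$g(x)=\sigma'\min\{x,X\}+\max\{h(x)-h(X),0\},\qquad\gamma'_l=\gamma_l-g(C^l).$$
Then (13) applies to $g$. Using (14) for $C^l\le X$, and $\gamma_l\ge h(C^l)$ otherwise, we get
$$\gamma_l'\ge(\sigma-\sigma')\min\{C^l,X\}.\tag{15}$$

*Step 3: approximating the rest.* Suppose that $\hat h$ is concave on $[0,X]$, has at most $J$ linear pieces, all of slope at least $\sigma'$, and satisfies
$$\hat h(X)=\sigma X,\qquad h(x)-\varepsilon\sigma x\le\hat h(x)\le\max\{h(x),\sigma x\}.\tag{16}$$
Then $f(x)=\hat h(\min\{x,X\})-\sigma'\min\{x,X\}$ is a profile with at most $J$ positive slopes.

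The pair $(\gamma',f)$ is admissible. To see this, let $\tilde y\in\mathbb Z^L_+$ and $x=C\tilde y$. If $x\le X$, then (14) gives
$$\gamma'\tilde y=\gamma\tilde y-\sigma'x\ge\max\{h(x),\sigma x\}-\sigma'x\ge f(x).$$
If $x>X$, then (15) gives $\gamma'\tilde y\ge(\sigma-\sigma')X=f(x)$.

Moreover, $h\le f+g+\varepsilon\sigma\min\{\cdot,X\}$. So whenever $\gamma'y\ge\Lambda(f)$, inequalities (13) and (14) yield
$$\Lambda(h)\le\gamma'y+\sum_lg(C^l)y^l+\varepsilon\gamma y=(1+\varepsilon)\gamma y.$$

*Step 4: choosing $\hat h$.* For (a), take $\hat h(x)=\sigma x$ and $\varepsilon=\rho/\sigma-1\le1$. Then $\gamma'y\ge\Lambda(f)$ by (13) and (15). This also proves (b) when $\sigma=\rho$.

Now let $\sigma<\rho$. Then $h(0)<0$, for otherwise $h(x)=\rho x$ on $[0,x_0]$, which forces $\sigma=\rho$. Thus $I=[a,X]$ with $0<a<X$. On $I$, the ratio $h(x)/x$ rises from $\sigma$ to $\rho$ and falls back to $\sigma$, so its total variation is at most $2\sigma$. Split $I$ into $J=\lfloor K/2\rfloor$ intervals on each of which the variation is at most $2\sigma/J$. Let $\hat h$ interpolate $h$ at their ends, with the first piece extended to $[0,a]$.

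By concavity, all slopes of $\hat h$ are at least $\sigma'$. On each interval, $\hat h\le h$, and $\hat h(x)/x$ is at least the smaller of the two end ratios. On $[0,a]$ we have $h(x)\le\hat h(x)\le\sigma x$, by concavity and because the first slope is at least $\sigma$. Hence (16) holds with $\varepsilon=2/J\le4/(K-1)$. Finally, $\gamma'y\ge\Lambda(f)$ is a valid inequality of order at most $2J\le K$, by Proposition 4.1(a). This proves (b).

*Tightness in (a).* Let $m\ge3$. Take two terminals of bandwidth $m+1$, capacities $m$ and $m^2$, and the point $\lambda=(1,0)$, $y=(1+1/m,\,3/m)$. It satisfies (1). For $l^*=1$, the term in $y^2$ alone satisfies (6). For $l^*=2$, inequality (6) is (8), and the term in $y^1$ alone satisfies it. On the face $\lambda_1=1$ of $P_e$ we have $y^1+2y^2\ge2$, whereas our point gives $1+7/m$. $\square$

**Remark 1.** The last example exploits the fact that (6), unlike (5), does not truncate large capacities. The lower bound that follows applies however the coefficients of $y$ are chosen.

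### 4.2 A Matching Lower Bound

We build $2K$ disjoint ranges of installed capacity. In each of them, two designs of equal capacity can be rearranged into a smaller and a larger design. In the process two small facilities are exchanged for one, and this exchange is the same in all ranges. An inequality of order $K$ has a linear profile on at least half of the ranges, where it cannot detect the rearrangement.

Let $N=2K$. Take positive integers $a_t$ and $x_t$, $t=1,\dots,N$, such that the intervals $I_t=(x_t-2a_t,\,x_t+2a_t)$ are disjoint and lie in increasing order in $(0,\infty)$. For real $z$, put
$$\varphi(z)=\sum_t\frac{\min\{z,x_t\}}{a_t},\qquad H=\sum_t\frac{x_t}{a_t}\ge2.$$
The function $\varphi$ is concave and nondecreasing, with $\varphi(0)=0$ and maximum $\varphi(x_N)=H$. It tends to $-\infty$ as $z\to-\infty$. Its slope drops by $1/a_t$ at $x_t$, so there is $\eta_t\in[0,H/4]$ with
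$$\varphi(x_t\pm2a_t)=\varphi(x_t)-1\pm2\eta_t.\tag{17}$$

Choose a sufficiently large integer $R$, and then a sufficiently large integer $M$. We use the following $4N+2$ facility types, where $t=1,\dots,N$ and $\epsilon=\pm1$. Their capacities are distinct and exceed 1.

| Type | Capacity | Coefficient $\gamma$ |
|---|---|---|
| $A_t^\epsilon$ | $3M+3x_t+\epsilon(a_t+R)$ | $60H+3\varphi(x_t)+\epsilon(\eta_t+2H)$ |
| $D_t^\epsilon$ | $2M-2x_t+\epsilon(a_t+R)$ | $40H-2\varphi(x_t)+\epsilon(\eta_t+2H)$ |
| $T_1$ | $2R$ | $4H+1$ |
| $T_2$ | $4R$ | $8H$ |

Put $Z=5M+2R$ and $h(x)=104H+1+\varphi(x-Z)$.

**Proposition 4.2.** *The pair $(\gamma,h)$ is admissible.*

*Proof.* Let $y\in\mathbb Z_+^L$ contain $i$ facilities of the types $A$, $j$ of the types $D$, and $q_1,q_2$ of the types $T_1,T_2$. Put $q=q_1+2q_2$.

Each type $A$ has coefficient at least $57H$, and each type $D$ at least $35.75H$. If $3i+2j\ge6$ or $q\ge27$, then $\gamma y\ge107H\ge105H+1\ge h(Cy)$. If $3i+2j\le4$ and $q\le26$, then $Cy-Z$ is at most $-M$ plus a constant independent of $M$. So $h(Cy)\le0\le\gamma y$ for large $M$.

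In the remaining case, $y$ contains exactly one $A_t^\epsilon$ and one $D_u^{\epsilon'}$. Define the even integer $\nu=\epsilon+\epsilon'+2q-2$, and put
$$w=3x_t-2x_u+\epsilon a_t+\epsilon'a_u,\qquad \omega=3\varphi(x_t)-2\varphi(x_u)+\epsilon\eta_t+\epsilon'\eta_u\ge-\tfrac52H.$$
Then
$$Cy=Z+\nu R+w,\qquad\gamma y=104H+1+(2H\nu+\omega+q_1-1).$$
If $\nu\ge2$, the bracket is at least $\frac32H-1\ge H$, which suffices. If $\nu\le-2$, then $h(Cy)\le0$ for large $R$. For $\nu=0$, we must show that
$$\omega+q_1-1\ge\varphi(w).\tag{18}$$

Suppose first that $t=u$. If $\epsilon=\epsilon'$, then $\varphi(w)=\omega-1$ by (17). If $\epsilon\ne\epsilon'$, then $q=q_1=1$ and $\varphi(w)=\omega$. In both cases (18) holds.

Suppose now that $t\ne u$. Let $\ell(z)=\varphi(x_t)-1+\eta_t(z-x_t)/a_t$ be the line that agrees with $\varphi$ at the ends of $I_t$. By concavity, $\varphi\le\ell+1$ everywhere and $\varphi\le\ell$ outside $I_t$. Put
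$$\Gamma=\ell(x_u)-\varphi(x_u)\ge0,\qquad\Gamma'=\eta_ta_u/a_t-\eta_u.$$
Applying $\varphi\le\ell$ at both ends of $I_u$ and using (17) gives $2|\Gamma'|\le\Gamma+1$. Hence
$$\omega-\ell(w)=3+2\Gamma-\epsilon'\Gamma'\ge\tfrac52 .$$
It follows that $\omega-1\ge\ell(w)+1\ge\varphi(w)$, which proves (18). $\square$

Take terminals $0,\dots,N-1$, with $b_0=Z+x_1$ and $b_s=x_{s+1}-x_s$ for $s\ge1$. The first $t$ terminals have total bandwidth $Z+x_t$. Let $\bar\lambda$ be the average of the indicator vectors of these $N$ initial sets, so that $\bar\lambda_s=1-s/N$.

Identify each facility type with its unit vector, and consider the designs
$$y_t'=A_t^++D_t^-+T_1,\quad y_t''=A_t^-+D_t^++T_1,\quad y_t^+=A_t^++D_t^+,\quad y_t^-=A_t^-+D_t^-+T_2.$$
The first two have capacity $Z+x_t$ and satisfy $\gamma y=h(Z+x_t)$. The last two have capacities $Z+x_t\pm2a_t$. With $y_t^0=(y_t'+y_t'')/2$, the difference
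$$\Delta=y_t^0-\tfrac12(y_t^++y_t^-)=T_1-\tfrac12T_2$$
does not depend on $t$. It satisfies $C\Delta=0$ and $\gamma\Delta=1$. Put
$$\bar y=\frac1N\sum_ty_t^0-\frac12\Delta,$$
which is the average of all $4N$ designs.

**Proposition 4.3.** *The point $(\bar\lambda,\bar y)$ lies in $P_e^K$. This remains true if further terminals and facility types are added, with zero entries.*

*Proof.* Take a valid inequality of order at most $K$, with coefficients $\gamma'$ on $y$ and profile $h'$ from Proposition 4.1(b). Its right-hand side at $\bar\lambda$ is at most $\frac1N\sum_th'(Z+x_t)$. For every $t$, we have $\gamma'y_t^0\ge h'(Z+x_t)$.

The function $h'$ is linear on at least $N-K=N/2$ of the intervals $Z+I_t$. For such $t$,
$$\gamma'(y_t^0-\Delta)\ge\tfrac12\big(h'(Z+x_t+2a_t)+h'(Z+x_t-2a_t)\big)=h'(Z+x_t).$$
Use the second bound for exactly $N/2$ indices and the first for the others. Averaging gives $\gamma'\bar y\ge\frac1N\sum_th'(Z+x_t)$. $\square$

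**Theorem 3.** *For every $K\ge1$, there are $2K$ bandwidths, $8K+2$ capacities and a point $(\bar\lambda,\bar y)\in P_e^K$ such that $(\bar\lambda,\tau\bar y)\in P_e$ only if $\tau\ge1+1/(1800K)$.*

*Proof.* Take $a_t=3^t$ and $x_t=4\cdot3^t$, so that $H=8K$. By Propositions 4.1(a) and 4.2, inequality (12) is valid for our pair $(\gamma,h)$. Its right-hand side at $\bar\lambda$ is
$$\frac1N\sum_th(Z+x_t)=\gamma\bar y+\frac12,$$
and this is at most $105H+1$. Hence $\tau\ge1+1/(210H+1)\ge1+1/(1800K)$. $\square$

## 5 From an Edge to the Network

Theorem 2 gives $z_\infty\le2z_0$ on every instance, and $z_\infty\le(1+\frac4{K-1})z_K$ for $K\ge2$. The lower bound does not transfer so directly, because traffic can be rerouted and the cut polyhedra might remove the fractional point.

We first modify the construction of Section 4.2. Put $\kappa=1/(Z+x_N)$, and replace $(\gamma,h(x))$ by $(\gamma+\kappa C,\ h(x)+\kappa x)$. The weight of terminal $s$ in (12) becomes
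$$\alpha_s=\kappa+\sum_{t>s}1/a_t,$$
and the last slope of $h$ is $\kappa$. Add a *unit facility*, of capacity 1 and coefficient $\alpha_0$. The pair stays admissible, since $\alpha_0$ is the largest slope of $h$. With $h^*=h(Z+x_N)=105H+2\le106H$, we have
$$h(0)+\sum_s\alpha_sb_s=\gamma y_N'=h^*,\qquad\gamma\bar y+\sum_s\alpha_sb_s(1-\bar\lambda_s)=h^*-\tfrac12.\tag{19}$$

Our networks have *main* edges, with price vector $\gamma$, and *linear* edges. On a linear edge of rate $\pi$, type $l$ costs $\pi C^l$. A terminal of bandwidth $b_s$ is a *source of level $s$*. Each source is paired with a *sink* of integer bandwidth
$$b_\infty\ge\sum_s\alpha_sb_s/\kappa\ge\sum_sb_s.$$
A sink is paired with at most one source of each level.

Consider a solution feasible for $z_\infty$. By (2) and the max-flow min-cut theorem, each source $k$ has a unit path flow to its sink $k'$ that puts $f_k^e\le\lambda_k^e+\lambda_{k'}^e$ on edge $e$. By (1), a linear edge of rate $\pi$ costs at least $\pi\sum_kb_kf_k^e$.

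For a main edge, choose one source $k(s)$ of each level, and apply (12) with these sources listed first. Every sink then has coefficient $\kappa b_\infty\ge\sum_s\alpha_sb_s$, so
$$\gamma y_e\ge h(0)+\sum_s\alpha_sb_sf^e_{k(s)}.\tag{20}$$

The next proposition handles the cut polyhedra.

**Proposition 5.1.** *For a nonempty set $U$ of levels, the vector $\big(\bar y,\ (b_s(1-\bar\lambda_s))_{s\in U}\big)$ lies in*
$$\operatorname{conv}\Big\{(y,u)\in\mathbb Z_+^L\times\mathbb Z_+^U:\ Cy+\sum_{s\in U}u_s\ge\sum_{s\in U}b_s\Big\}.$$

*Proof.* Let $\pi y+\sum_s\mu_su_s\ge\pi_0$ be valid for this hull, and let $\mu=\min_s\mu_s\ge0$. Consider $(\lambda,y)\in P_e$ with integer $y$. The shortfall $\max\{\sum_{s\in U}b_s-Cy,\,0\}$ is an integer not exceeding $\sum_{s\in U}b_s(1-\lambda_s)$. Placing it in a coordinate with $\mu_s=\mu$ shows that
$$\pi y+\mu\sum_{s\in U}b_s(1-\lambda_s)\ge\pi_0$$
is valid for $P_e$. Its order is at most one, so $(\bar\lambda,\bar y)$ satisfies it. Since every $\mu_s\ge\mu$, the given vector satisfies the original inequality. $\square$

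**Theorem 4.** *For every $K\ge1$, there is an instance on an outerplanar graph, with $8K+3$ facility types, edge-dependent prices and pairwise disjoint pairs in $Q$, such that*
$$z^*=z_\infty>0,\qquad z^*\ge\Big(1+\frac1{1800K}\Big)z_K.$$

*Proof.* Use $a_t=3^t$ and $x_t=4\cdot3^t$. Choose integers $2=n_0<n_1<\dots<n_{N-1}=n$, each dividing the next, such that $\alpha_sn_s$ is nondecreasing in $s$.

Take a path of $n$ main edges. For each level $s$, split it into consecutive *segments* of $n_s$ edges. Join the ends of each segment by a *shortcut*, which is a linear edge of rate $\alpha_sn_s$. Attach a new source of level $s$ to one end of the segment and a new sink to the other, by linear edges of rate zero. These pairs form $Q$. Since the segments are nested, the graph is outerplanar.

*The values $z_\infty$ and $z^*$.* Apply (20) to each main edge, choosing the sources whose segments contain it. The total cost is at least $nh(0)$ plus the sum, over all sources, of bandwidth times mean path length. Here, for a source of level $s$, the main edges of its segment have length $\alpha_s$, other main edges have length zero, and the length of a linear edge is its rate.

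Every path from this source to its sink has length at least $\alpha_sn_s$. This is clear if it uses a shortcut of level at least $s$. Otherwise, each edge of the segment is either traversed or spanned by a shortcut of some level $s'<s$ on the path. Such a shortcut spans $n_{s'}$ edges and has length at least $\alpha_sn_{s'}$.

There are $n/n_s$ sources of level $s$, so (19) gives $z_\infty\ge nh^*$. Routing every source along its segment and installing $y_N'$ on every main edge costs exactly $nh^*$. Hence $z^*=z_\infty=nh^*$.

*The value $z_K$.* For a source of level $s$, set $\lambda=\bar\lambda_s$ on its segment, $\lambda=1-\bar\lambda_s$ on its shortcut, and $\lambda=1$ on the two pendant edges of its pair. All other $\lambda$ are zero. Install $\bar y$ on the main edges, $b_s(1-\bar\lambda_s)$ unit facilities on each shortcut of level $s$, and $b_s$ unit facilities on the corresponding pendant edges.

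Constraints (2) hold. On main edges the point lies in $P_e^K$, by Proposition 4.3. On linear edges it is a convex combination of two integer points of $P_e$.

Now take a cut $\delta(S)$. Here $B(S)$ is the total bandwidth of the sources separated from their sinks. If a separated pair has a pendant edge in the cut, that edge covers its bandwidth. Otherwise the cut contains its shortcut and some main edge of its segment, and we assign the pair to one such main edge.

Apply Proposition 5.1 to each main edge, together with the shortcuts of the pairs assigned to it. These groups of edges are disjoint. Taking the product of the resulting convex combinations shows that the installed vector dominates a point of $P(S)$, and hence lies in $P(S)$.

By (19), the cost is $n(h^*-\frac12)$. Since $h^*\le848K$, the theorem follows. $\square$

The experiments in [1] let all terminal pairs communicate. For that case we obtain a weaker bound.

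**Theorem 5.** *For every $K\ge1$, there is an instance with $2K+1$ nodes, $8K+3$ facility types and edge-dependent prices, in which $Q$ contains all pairs of nodes, such that*
$$z^*=z_\infty>0,\qquad z^*\ge\Big(1+\frac1{1800K^2}\Big)z_K.$$

*Proof.* Use $a_t=1$ and $x_t=4t-2$. Then $H=2N^2$, $\alpha_0\le N+1$, and $b_s=4$ for $s\ge1$. The nodes are the sources $0,\dots,N-1$ and a common sink $o$. The edge $\{0,o\}$ is main. For $s\ge1$, there are linear edges $\{s,0\}$ of rate $\alpha_0$ and $\{s,o\}$ of rate $\alpha_0+\alpha_s$.

For source $s$, give the main edge length $\alpha_s$ and each linear edge its rate. Every path from $s\ge1$ to $o$ has length at least $\alpha_0+\alpha_s$. Every path from $0$ to $o$ has length at least $\alpha_0$. By (19) and (20),
$$z_\infty\ge h^*+4\alpha_0(N-1).$$
Routing all sources over the main edge attains this value with an integer design. So $z^*=z_\infty\le216N^2=864K^2$.

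For the fractional point, let source $s$ send the fraction $\bar\lambda_s$ through node $0$ over the main edge, and the rest directly to $o$. Recall that $\bar\lambda_0=1$. Set $\lambda_s$ equal to this flow and $\lambda_o=0$. Install $\bar y$ on the main edge, and unit facilities equal to the load on each linear edge. A cut separating two terminals separates one of them from $o$, so (2) holds. Membership in the sets $P_e^K$ follows as before.

For the cut polyhedra, we may assume that $o\notin S$, so that $B(S)=b(S)$. If $0\notin S$, both edges at each $s\in S$ are in the cut, and their unit facilities form a convex combination of $(b_s,0)$ and $(0,b_s)$. If $0\in S$, apply Proposition 5.1 with $U=S$ to the main edge and the edges $\{s,o\}$. The coordinate $u_0$ has mean zero, so it vanishes throughout the convex combination. Thus the installed vector lies in $P(S)$ in both cases.

By (19), its cost is $z^*-\frac12$. $\square$

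## 6 Conclusion

However many facility types are available, no strengthening of the cutset inequalities of [1] within the cut polyhedra can raise the bound by more than one third, and gains arbitrarily close to one third occur. For the edge polyhedron, the residual capacity inequalities leave a worst-case factor of 2. Inequalities with $K$ weights reduce it to $1+\Theta(1/K)$ and no further.

We have not optimized the constants in this last estimate. The number of facility types in our examples grows with $K$, and by [5] some growth is unavoidable. When all terminal pairs communicate, our bounds place the worst case of $z_\infty/z_K-1$ between the orders $1/K^2$ and $1/K$, and we leave its exact order open.
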